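# On the Optimal Rate of Global Convergence of Clustered Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered federated learning (FL) trains $K$ models and serves each client with the one that fits it best. Existing analyses mostly reach a stationary point, or reach the optimum by assuming separated clusters or a generative model. This paper determines how many clients are needed to come within $\epsilon$ of the *global* optimum when nothing is assumed about the clusters. For smooth, Lipschitz, $\mu$-strongly convex losses on the unit ball of $\mathbb R^d$, with $\mu=0$ allowed, the answer is
$$\tilde\Theta\Big(\frac{K}{\epsilon^2}\,\min\Big\{\sqrt d,\ \frac1{\epsilon+\mu}\Big\}\Big).$$
This holds whenever $K\ge2$, $d\gtrsim\log K$, and $\epsilon,\mu$ are below a constant. For convex losses and $m$ clients, the optimal rate is therefore $\min\{d^{1/4}\sqrt{K/m},\,(K/m)^{1/3}\}$, up to logarithms. Clustered FL can converge at a dimension-free rate, but already with two clusters this rate is strictly slower than that of stochastic gradient descent (SGD). The same rate is attainable as average regret on arbitrary sequences of clients. Our algorithm evaluates exponentially many candidate models, and we prove that this is unavoidable.

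## 1 Introduction

Federated learning [1] trains a model on data that remain with the clients. When the clients' distributions differ, one shared model may serve many of them poorly. Clustered FL keeps $K$ models instead and learns which client should use which [2, 3]. Ma, Long, Zhou, Jiang and Zhang [4] wrote this family of methods as one weighted bi-level problem. For convex smooth losses with bounded gradients, and under a clusterability condition, they bounded the average squared gradient norm of their algorithm WeCFL and compared its rate with that of SGD.

A small gradient says little about the quality of a clustered solution. The objective is non-convex even when every client's loss is convex, and a poor partition can be stationary. Moreover, in cross-device FL only a sample of clients takes part in training, while the models must serve the whole population. The quantity of interest is thus the gap to the best $K$ models for the population.

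For one model, SGD closes this gap to $\epsilon$ with $O(1/\epsilon^2)$ clients in any dimension. For $K$ models, a covering argument gives $\tilde O(Kd/\epsilon^2)$, and guessing the labels of a subsample gives $\tilde O(K/\epsilon^4)$. The theory of $k$-means suggests that the truth should be $\tilde O(K/\epsilon^2)$. We show that none of these three bounds is the right one.

This paper makes the following contributions.

- We give an algorithm that converges to the global optimum at the rate in the abstract, with no separation, clusterability or initialization condition (Theorem 6.5).
- We prove a matching lower bound for all algorithms, even those that see each sampled client's entire loss function (Theorem 6.8).
- We prove that exponentially many model evaluations are necessary, however many clients are available (Theorem 6.9).
- We attain the same rate on arbitrary sequences of clients (Theorem 6.11).

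Section 2 reviews earlier work and Section 3 explains the ideas. Sections 4 and 5 give the problem and the algorithm. Section 6 states the results, which are proved in Appendix A. The paper is theoretical and reports no experiments.

## 2 Related Work

### 2.1 Clustered FL with non-IID data

**General losses.** HypCluster [2] and IFCA [3] assign each client to the model of least loss. The generalization bound of [2] depends on the capacity of the model class. The analysis of [3] needs strong convexity, separation and a good initialization, and Sinha and Chatterjee [5] study failure from bad initializations. Werner et al. [6] cluster gradients under a separation condition. Ding et al. [7] treat the objective as a sum of minima and obtain a multiplicative approximation that depends on the condition number.

**Mixed linear regression.** Global guarantees are known under a generative model. Examples are the federated method of Su, Xu and Yang [8] and the polynomial-time algorithm of Cao, Qi and Wang [9] for Gaussian covariates. Pal et al. [10] drop the generative model and use the linearity of the predictors to bound the generalization error. We assume no such structure.

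### 2.2 Convergence rates in convex learning and clustering

For $K=1$, Shalev-Shwartz et al. [11] showed that convex problems are learnable at a dimension-free rate although uniform convergence can fail. Feldman [12] and Carmon, Livni and Yehudayoff [13] showed that empirical minimization needs $\tilde\Theta(d/\epsilon+1/\epsilon^2)$ samples in the worst case. For $k$-means in high dimension the sample complexity is $\tilde\Theta(K/\epsilon^2)$ [14, 15]; see [16] for recent work on optimal rates. Cohen-Addad et al. [17] give a regret bound for online $k$-means that grows with the dimension. To our knowledge, the optimal rate for $K\ge2$ and general convex losses was not known in either the statistical or the online setting.

Several of our tools are borrowed. Enumerating subsets of a small sample goes back to Inaba, Katoh and Imai [18] and is also used in [10]. Lemma A.1 is the perceptron argument [19], and Lemma A.3 uses the stability argument of [11]. The lower bound uses Feldman's random penalties on disjoint caps [12], arranged in separated blocks as in [14]. The online algorithm uses experts indexed by their update times [20], chaining of forecasters [21] and second-order exponential weights [22]. The new ingredients are the chaining over dominating solutions and the construction that matches it.

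## 3 A New Perspective: Dominating Solutions

A global analysis has to answer three questions.

- Challenge 1: What replaces a cover of the parameter space when the dimension is large?
- Challenge 2: What replaces a clusterability assumption?
- Challenge 3: Why should two models be harder to learn than one?

For Challenge 1, we do not try to approximate a model. We look for one that **dominates** it, meaning that its loss is at most $\delta$ larger on almost every client. By convexity, $1/\delta^2$ gradient steps produce such a model, so it can be described with $\tilde O(1/\delta^2)$ bits in any dimension. Domination survives the minimum over $K$ models, so the partition plays no role.

For Challenge 2, we use **near-optimality**. A solution that dominates a nearly optimal one cannot be much better on many clients, or it would beat the optimum. The two solutions are therefore $O(\delta)$-close in mean absolute loss, and their difference has variance $O(\delta)$. Scale $\delta$ then costs about $\delta\cdot(K/\delta^2)/\epsilon^2$ clients. The finest scale needed is $\delta=\max\{\epsilon,1/\sqrt d\}$.

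For Challenge 3, clients who can choose between two models **reward the models for moving apart**. In dimension $d$ this reward can be of order $1/\sqrt d$ in exponentially many directions. It offsets convex random penalties of variance $1/\sqrt d$. Finding the one direction that is better by $\epsilon$ then takes $d\cdot(1/\sqrt d)/\epsilon^2$ clients.

## 4 Problem Formulation

Clients $z$ are drawn from an unknown distribution $P$. Client $z$ has a differentiable loss $l_z$ on the closed Euclidean unit ball $\mathcal W\subset\mathbb R^d$. Subtracting a constant, we take $l_z(0)=0$. For $\Omega=(\Omega_1,\dots,\Omega_K)\in\mathcal W^K$ define
$$L_z(\Omega)=\min_{k}l_z(\Omega_k),\qquad \mathcal R(\Omega)=\mathbb E_{z\sim P}L_z(\Omega),\qquad \Delta(\Omega)=\mathcal R(\Omega)-\min_{\mathcal W^K}\mathcal R .$$

If $P$ draws client $i$ with probability proportional to a weight $\lambda_i$, then $\mathcal R$ is the upper-level objective of [4] with assignment by least loss. Any other assignment rule, including that of WeCFL, gives a value at least as large. So $\min\mathcal R$ is the strongest benchmark in that framework.

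**Table 1: Notation**

| Notation | Definition |
|---|---|
| $K\ge 2$, $d$ | Number of models and their dimension |
| $m$ | Number of sampled clients |
| $\hat{\mathcal R}(\Omega)$ | Average of $L_z(\Omega)$ over $m$ independent clients |
| $\mu\in[0,1]$, $\beta$ | Strong convexity and smoothness parameters |
| $\epsilon\in(0,1/2]$ | Accuracy parameter |
| $\Gamma$ | $\min\{\sqrt d,\ 1/(\epsilon+\mu)\}$ |
| $\Pi$ | Euclidean projection onto $\mathcal W$ |
| $c$, $C$ | Positive absolute constants, which may change between uses |

## 5 Methodology

Algorithm 1 builds a finite set $A$ of candidate models and then chooses $K$ of them on fresh clients. Clients report only gradients and loss values.

> **Algorithm 1: Enumerate-and-Select Clustered FL**
>
> **Input:** $K,\epsilon,\mu,m$.
>
> **Candidate step.** If $\sqrt d\le 1/(\epsilon+\mu)$, let $A$ be an $\epsilon$-net of $\mathcal W$ with $|A|\le(3/\epsilon)^d$.
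>
> Otherwise set $s=\lceil 4/(\epsilon(\epsilon+\mu))\rceil$ and sample $Ks$ clients. For every nonempty set $S$ of at most $s$ of them, compute a point $\omega_S\in\mathcal W$ within distance $\epsilon$ of
> $$\operatorname*{argmin}_{\omega\in\mathcal W}\ \frac1{|S|}\sum_{i\in S}l_i(\omega)+\frac\epsilon2\|\omega\|^2 .$$
> Let $A$ consist of these points and $\omega_\emptyset=0$.
>
> **Distribution step.** Send $A$ to $m$ fresh clients.
>
> **Evaluation step.** Each client returns its loss at every model of $A$.
>
> **Selection step.** Output $\hat\Omega\in\operatorname*{argmin}_{\Omega\in A^K}\hat{\mathcal R}(\Omega)$.

The trainings in the candidate step run in parallel. With accelerated projected gradient descent [23] they take $O(\sqrt{1+\beta/(\epsilon+\mu)}\,\ln(1/\epsilon))$ communication rounds, as for a single model.

The set $A$ is large and the selection step is an exhaustive search. The purpose of the algorithm is to establish the optimal rate, and it is not proposed as a practical method.

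## 6 Convergence Analysis

**Assumption 6.1** (Bounded gradients). $\|\nabla l_z(\omega)\|\le1$ for all $z$ and $\omega\in\mathcal W$. In particular $|l_z|\le1$.

**Assumption 6.2** (Convex). For all $z$ and $x,y\in\mathcal W$,
$$l_z(y)\ge l_z(x)+\langle\nabla l_z(x),y-x\rangle+\tfrac\mu2\|y-x\|^2 .$$

**Assumption 6.3** (Smooth). Each $\nabla l_z$ is $\beta$-Lipschitz.

The upper bounds use Assumption 6.3 only for the round count in Section 5. The lower bounds hold under all three assumptions with $\beta=1$.

### 6.1 Convergence Analysis of $\hat{\mathcal R}$

**Theorem 6.4** (Convergence of the selection objective). *Let Assumptions 6.1 and 6.2 hold. Fix a finite nonempty $A\subset\mathcal W$ and $\delta\in[\epsilon,1]$, and put $\Lambda=\ln(K\ln(2|A|)/\epsilon)$. If*
$$m\ge C\Lambda^4\,\frac K{\epsilon^2}\Big(\frac1{\delta+\mu}+\delta\ln|A|\Big),$$
*then with probability at least $1-\epsilon$,*
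$$|\hat{\mathcal R}(\Omega)-\mathcal R(\Omega)|\le\frac{\epsilon+\Delta(\Omega)}4\qquad\text{for all }\Omega\in A^K .$$

A union bound needs $K\ln|A|/\epsilon^2$ clients. When $1\le\ln|A|\le\epsilon^{-2}$, the choice $\delta=1/\sqrt{\ln|A|}$ replaces $\ln|A|$ by its square root.

### 6.2 Convergence Analysis of $\mathcal R$

**Theorem 6.5** (Global convergence rate). *Let Assumptions 6.1 and 6.2 hold, and let*
$$m=\big\lceil C\,K\,\Gamma\,\epsilon^{-2}\ln^5(K/\epsilon)\big\rceil .$$
*Then Algorithm 1 uses at most $2m$ clients and satisfies $\mathbb E\,\Delta(\hat\Omega)\le9\epsilon$.*

**Corollary 6.6** (Minimizing the training objective). *Under the same assumptions, $m=\tilde O(K\Gamma/\epsilon^2+Kd/\epsilon)$ clients suffice for the following. With probability at least $1-\epsilon$, every minimizer of $\hat{\mathcal R}$ over $\mathcal W^K$ has $\Delta\le5\epsilon$.*

**Remark 6.7** (Finite local datasets). Suppose each client only knows its empirical loss on $n$ independent examples, and the per-example losses vanish at $0$ and satisfy Assumptions 6.1 and 6.2. Apply Theorem 6.5 to these empirical losses. For fixed $\Omega$, the expected largest error among a client's $K$ empirical losses is at most $a=\sqrt{2\ln(2K)/n}$. So the two population objectives differ by at most $a$ everywhere. A new client that chooses its model by empirical loss then has expected true loss at most $\min\mathcal R+9\epsilon+2a$. Thus $O(\epsilon^{-2}\ln K)$ examples per client suffice in any dimension.

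### 6.3 Optimality of the Rate

**Theorem 6.8** (Number of clients). *Let $K\ge2$, $d\ge C\ln K$ and $\epsilon,\mu\le c$. Suppose a randomized algorithm observes the loss functions of $m$ independent clients and achieves $\mathbb E\,\Delta\le\epsilon$ for every $P$ satisfying Assumptions 6.1–6.3 with $\beta=1$. Then*
$$m\ge c\,K\,\Gamma/\epsilon^2 .$$

Some condition relating $d$ to $K$ is needed, because in very low dimension $K$ fixed models already form a fine net of $\mathcal W$.

**Theorem 6.9** (Number of models). *In the same parameter range, suppose an algorithm with the same guarantee may use any number of clients. Suppose it learns about them only through losses and gradients at no more than $N$ adaptively chosen models in $\mathcal W$. Then $N\ge Ke^{c\Gamma^2}$.*

For $\mu=0$ and $\beta=1$, Algorithm 1 evaluates $\exp(O(\Gamma^2\ln(K/\epsilon)))$ models. Its exponent is therefore optimal up to a logarithm.

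**Remark 6.10** (The price of unknown clusters). In the range of Theorem 6.8, the optimal error with $m$ clients is, up to logarithms,
$$\min\Big\{d^{1/4}\sqrt{\tfrac Km},\ \ \sqrt{\tfrac K{\mu m}},\ \ \big(\tfrac Km\big)^{1/3}\Big\}.$$
If each sampled client revealed its label in an optimal solution, $O(K/(\epsilon(\epsilon+\mu)))$ clients would suffice, by Lemma A.3. When $d\ge(\epsilon+\mu)^{-2}$, hiding the labels multiplies this number by $\tilde\Theta(1/\epsilon)$.

### 6.4 Arbitrary Sequences of Clients

Participation in FL may drift over time. Suppose clients $1,\dots,T$ form an arbitrary sequence fixed in advance. The server chooses $\Omega^{(t)}$ before client $t$ arrives, and may then query that client's loss and gradient.

**Theorem 6.11** (Regret). *Let Assumptions 6.1 and 6.2 hold, let $\epsilon\le1/10$, and let $T\ge CK\Gamma\epsilon^{-2}\ln^4(KT)$. There is a randomized algorithm such that, for every sequence,*
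$$\frac1T\sum_{t=1}^T\mathbb E\,L_t(\Omega^{(t)})\le\min_{\Omega\in\mathcal W^K}\frac1T\sum_{t=1}^TL_t(\Omega)+65\epsilon .$$

This is also optimal up to logarithms: run any online algorithm on independent clients, output a uniformly random iterate, and apply Theorem 6.8. The minimax regret for convex losses in high dimension is thus $\tilde\Theta(K^{1/3}T^{2/3})$. For online $k$-means in the unit ball, Theorem 6.11 gives regret $\tilde O(\sqrt{KT})$ in every dimension.

## 7 Conclusion

We determined the optimal rate of global convergence of clustered FL with convex losses, up to logarithms, in terms of the number of clusters, the dimension and the curvature. Convergence needs no assumption on the clusters. In high dimension, not knowing the clusters costs a factor $1/\epsilon$ in clients and an exponential number of model evaluations. A global guarantee at the rate or cost of SGD must therefore use more than convexity, smoothness and bounded gradients. The exact logarithmic factors remain open, as does the optimal number of evaluations when $\mu\gg\epsilon$.

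## Appendix A: Proofs for the Convergence Analysis

### A.1 Proof of Theorem 6.4

**Lemma A.1.** *Fix $\omega\in\mathcal W$ and $\delta\in(0,1]$. Let $x_0=0$ and $x_{t+1}=\Pi(x_t-\delta\nabla l_{z_t}(x_t))$, where every step uses a client with $l_{z_t}(x_t)>l_{z_t}(\omega)+\delta$. Then the number of steps is at most*
$$n_\delta=\Big\lfloor\frac{\ln(6/\delta)}{\delta(\delta+\mu)}\Big\rfloor .$$

*Proof.* Let $D_t=\|x_t-\omega\|^2$, so $D_0\le1$. Assumption 6.2 gives $\langle\nabla l_{z_t}(x_t),x_t-\omega\rangle\ge\delta+\mu D_t/2$. Projection does not increase the distance to $\omega$, so
$$0\le D_{t+1}\le(1-\mu\delta)D_t-\delta^2 .$$
If $\mu=0$, there are at most $1/\delta^2$ steps. If $\mu>0$, then after $t$ steps
$$\delta/\mu\le D_t+\delta/\mu\le e^{-\mu\delta t}(1+\delta/\mu).$$
With $a=\mu/\delta$ this gives
$$t\le\frac{\ln(1+a)}{a\,\delta^2}\le\frac{1+\ln(1+a)}{(1+a)\,\delta^2}\le\frac{\ln(6/\delta)}{\delta(\delta+\mu)} .$$
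The second inequality is equivalent to $\ln(1+a)\le a$, and the third uses $1+a\le2/\delta$. ∎

**Lemma A.2.** *Let $A\subset\mathcal W$ be finite, $\delta\in(0,1]$ and $h=\lceil(K/\delta)\ln(2|A|)\rceil$. There is a set $G_\delta\subset\mathcal W$ of size at most $(h+1)^{n_\delta}$ such that every $\Omega\in A^K$ has some $\Omega^\delta\in G_\delta^K$ with*
$$\mathbb E_z|L_z(\Omega^\delta)-L_z(\Omega)|\le6\delta+\Delta(\Omega).$$

*Proof.* For $x\in\mathcal W$ and $\omega\in A$ let $E(x,\omega)=\{z:l_z(x)>l_z(\omega)+\delta\}$. Call this set *heavy* if its probability exceeds $\delta/K$. A sample of $h$ clients misses a given heavy set with probability at most $1/(2|A|)$. Hence for each $x$ we can fix a set $Z(x)$ of at most $h$ clients that meets every heavy $E(x,\omega)$, $\omega\in A$.

Let $G_\delta$ consist of the points reachable from $0$ by at most $n_\delta$ steps of the form $x\mapsto\Pi(x-\delta\nabla l_z(x))$ with $z\in Z(x)$. It has the stated size.

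Given $\omega\in A$, start at $0$. While $E(x,\omega)$ is heavy, take a step with some $z\in Z(x)\cap E(x,\omega)$. By Lemma A.1 this stops at a point $\omega^\delta\in G_\delta$ for which $E(\omega^\delta,\omega)$ is not heavy.

Apply this to each component of $\Omega$, and put $Y=L_z(\Omega^\delta)-L_z(\Omega)$. Outside an event of probability at most $\delta$, we have $l_z(\Omega_k^\delta)\le l_z(\Omega_k)+\delta$ for all $k$, and so $Y\le\delta$. Since $Y\le2$ always, $\mathbb EY_+\le3\delta$. Also $\mathbb EY\ge\min\mathcal R-\mathcal R(\Omega)=-\Delta(\Omega)$. Therefore
$$\mathbb E|Y|=2\,\mathbb EY_+-\mathbb EY\le6\delta+\Delta(\Omega).\qquad∎$$

*Proof of Theorem 6.4.* Let $J\ge0$ be the largest integer with $2^{-J}\ge\delta$. Put $\delta_j=2^{-j}$ for $j\le J$ and $\delta_{J+1}=\delta_J$. Then $J+1\le C\Lambda$ and every $\delta_j\ge\epsilon$.

For $\Omega\in A^K$ define $\Omega^{[0]}=(0,\dots,0)$, $\Omega^{[j]}=\Omega^{\delta_j}$ for $1\le j\le J$, and $\Omega^{[J+1]}=\Omega$. These do not depend on the $m$ sampled clients. We have
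$$L_z(\Omega)=\sum_{j=1}^{J+1}X_j(z),\qquad X_j(z)=L_z(\Omega^{[j]})-L_z(\Omega^{[j-1]}).$$
The bound of Lemma A.2 holds trivially for $\Omega^{[0]}$ with $\delta_0=1$. Writing $\Delta=\Delta(\Omega)$, the triangle inequality gives
$$|X_j|\le2,\qquad \mathbb E|X_j|\le18\delta_j+2\Delta,\qquad \operatorname{Var}X_j\le36\delta_j+4\Delta .$$

Let $N_j$ be the number of distinct functions $X_j$ as $\Omega$ ranges over $A^K$. By Lemma A.2,
$$\ln N_j\le \frac{CK\Lambda^2}{\delta_j(\delta+\mu)}\quad(j\le J),\qquad \ln N_{J+1}\le K\ln|A| .$$
Set $t_j=\ln(2(J+1)N_j/\epsilon)$. Since $\delta_{J+1}\le2\delta$ and $1/(\delta+\mu)\ge1/2$, every $j$ satisfies
$$\delta_jt_j\le CK\Lambda^2\Big(\frac1{\delta+\mu}+\delta\ln|A|\Big).$$
If the constant in the theorem is large enough, it follows that
$$\frac{t_j}m\le\frac{\kappa^2\epsilon^2}{\delta_j},\qquad\text{where }\kappa=\frac1{48(J+1)} .$$

Now apply Bernstein's inequality and a union bound. With probability at least $1-\epsilon$, the empirical mean of every $X_j$ differs from its expectation by at most
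$$\sqrt{\frac{2t_j\operatorname{Var}X_j}m}+\frac{3t_j}m\le\kappa\sqrt{72\epsilon^2+8\epsilon\Delta}+3\kappa\epsilon\le12\kappa(\epsilon+\Delta).$$
Summing over the $J+1$ values of $j$ proves the theorem. ∎

### A.2 Proof of Theorem 6.5 and Corollary 6.6

Let $\Omega^*$ minimize $\mathcal R$. Define the *label* of client $z$ as the least $k$ that minimizes $l_z(\Omega^*_k)$.

**Lemma A.3.** *In the second case of the candidate step, let $n_k$ be the number of sampled clients with label $k$. Let $S_k$ consist of the first $\min\{n_k,s\}$ of them. Then $\mathbb E\,\Delta(\omega_{S_1},\dots,\omega_{S_K})\le3\epsilon$.*

*Proof.* Put $\nu=\epsilon+\mu$. Let $p_k$ be the probability of label $k$, and ignore labels with $p_k=0$. Let $F_k(\omega)$ be the mean of $l_z(\omega)$ given label $k$. Then for every $\Omega$,
$$\Delta(\Omega)\le\sum_kp_k\big(F_k(\Omega_k)-F_k(\Omega_k^*)\big).$$

Condition on the labels, and suppose $t=|S_k|\ge1$. The clients of $S_k$ are independent draws from $P$ given label $k$. Let $x$ be the exact regularized minimizer, and let $x'$ be the minimizer after one client is replaced. Adding the two strong convexity inequalities gives $\nu\|x-x'\|^2\le(2/t)\|x-x'\|$.

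So a replacement changes any client's loss by at most $2/(\nu t)$. By exchangeability, $\mathbb EF_k(x)$ exceeds the expected training loss of $x$ by at most $2/(\nu t)$. That training loss is at most the training loss of $\Omega_k^*$ plus $\epsilon/2$. Passing from $x$ to $\omega_{S_k}$ costs at most $\epsilon$. Hence
$$\mathbb E\big[F_k(\omega_{S_k})-F_k(\Omega_k^*)\mid\text{labels}\big]\le\frac{3\epsilon}2+\frac2{\nu t}\le2\epsilon+\frac4{\nu(n_k+1)} .$$
The final bound also holds when $n_k=0$, since the left side is then at most $1$.

As $n_k$ is binomial, $\mathbb E[1/(n_k+1)]\le1/(Ksp_k)$. Summing over $k$ with weights $p_k$ gives at most $2\epsilon+4/(\nu s)\le3\epsilon$. ∎

*Proof of Theorem 6.5.* In the first case of the candidate step, $\ln|A|\le d\ln(3/\epsilon)$, and we take $\delta=1/\sqrt d\in[\epsilon,1]$. In the second case, $\ln|A|\le s\ln(Ks+1)$, and we take $\delta=\epsilon$. In both cases
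$$\Lambda\le C\ln(K/\epsilon),\qquad \frac1{\delta+\mu}+\delta\ln|A|\le C\,\Gamma\ln(K/\epsilon).$$
So Theorem 6.4 applies conditionally on $A$. In the second case we also have $Ks\le m$, which gives the count of clients.

Let $\Omega^\circ$ minimize $\Delta$ over $A^K$. Then $\mathbb E\Delta(\Omega^\circ)\le3\epsilon$, by the net property or by Lemma A.3. On the event of Theorem 6.4, any $\Omega\in A^K$ with $\hat{\mathcal R}(\Omega)\le\hat{\mathcal R}(\Omega^\circ)+\epsilon'$ satisfies
$$\Delta(\Omega)\le\tfrac53\Delta(\Omega^\circ)+\tfrac23\epsilon+\tfrac43\epsilon'.\tag{1}$$
Use this with $\Omega=\hat\Omega$ and $\epsilon'=0$. Off the event, $\Delta\le2$. Thus $\mathbb E\Delta(\hat\Omega)\le5\epsilon+\frac23\epsilon+2\epsilon\le9\epsilon$. ∎

*Proof of Corollary 6.6.* Apply Theorem 6.4 to an $\epsilon$-net $A$, with $\delta$ chosen as in the previous proof. Then $\Delta(\Omega^\circ)\le\epsilon$. Rounding a minimizer of $\hat{\mathcal R}$ to $A^K$ changes $\mathcal R$ and $\hat{\mathcal R}$ by at most $\epsilon$. Now use (1) with $\epsilon'=\epsilon$. ∎

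### A.3 Proof of Theorem 6.8

**Parameters.** Let $D=\lfloor c_1\Gamma^2\rfloor$ for a small constant $c_1\le1/2$. Set
$$\gamma=10^{-4},\qquad\rho=\frac\gamma{2\sqrt D},\qquad p=\frac\rho4,\qquad\psi_0=5\cdot10^{-5},\qquad\alpha=\frac{64\epsilon}{\psi_0}.$$
Since $\Gamma\le1/(\epsilon+\mu)$, we can fix $c_1$ so that $\alpha\le p$ and $\mu\le p/4$. We then choose the constants of the theorem so that $D\ge1000$. Write a model as $\omega=(u,w)\in\mathbb R^{d-D}\times\mathbb R^D$.

By Hoeffding's inequality and a union bound, $\{\pm n^{-1/2}\}^n$ contains $\lfloor e^{n/64}\rfloor$ vectors with pairwise inner products in $[-\frac14,\frac14]$. Take such a family $V$ for $n=D$, and put $M=|V|$. Then $\ln M\ge D/65\ge12$. Since $d-D\ge d/2\ge \frac C2\ln K$, we can also take $K$ such vectors $a_1,\dots,a_K\in\mathbb R^{d-D}$.

**Blocks.** Call $\bar a_k=a_k/\sqrt2$ *anchor* $k$. Let $B=\lfloor K/2\rfloor$. *Block* $b\le B$ consists of anchors $2b-1$ and $2b$, and $I_b$ is the segment joining them. If $K$ is odd, anchor $K$ is *spare*.

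Points of $I_b$ have squared norm at least $3/16$, and points of different segments have inner product at most $1/8$. So different segments are at distance at least $1/\sqrt8$. The same holds for a segment and the spare anchor. Distinct anchors are at squared distance at least $3/4$.

**Caps.** For $k\le2B$ and $v\in V$ put
$$\xi_{k,v}=\frac{(a_k,v)}{\sqrt2},\qquad\psi_{k,v}(\omega)=\tfrac12\big(\langle\xi_{k,v},\omega\rangle-0.99\big)_+^2 .$$
*Cap* $(k,v)$ is the set of $\omega\in\mathcal W$ with $\psi_{k,v}(\omega)>0$. Two distinct unit vectors $\xi,\xi'$ of this family have inner product at most $5/8$, so $\|\xi+\xi'\|<1.98$. Hence all caps are disjoint. On $\mathcal W$ we have $\psi_{k,v}\le\psi_0$, with equality at $\xi_{k,v}$.

**Clients.** There are $K+B\le4B$ equally likely groups of clients.

- For each $k\le2B$, an *anchored* client has independent bits $X_v\sim\mathrm{Bernoulli}(p)$, $v\in V$, and cost
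$$\|u-\bar a_k\|^2-\rho\langle a_k,u\rangle+p(\|\omega\|^2-1)+\sum_{v\in V}(X_v-p)\psi_{k,v}(\omega).$$
- For each block $b$, a *mobile* client has a uniform index $i\le D$, an independent uniform sign $\sigma$, and cost
$$\operatorname{dist}(u,I_b)^2+p(\|\omega\|^2-1)+\gamma\sigma w_i .$$
- If $K$ is odd, the last group has cost $\|\omega-(\bar a_K,0)\|^2$.

Along any unit-speed segment in $\mathcal W$, the sum over $v$ is $C^1$ and piecewise quadratic. Its second derivative lies in $[-p,1]$ because the caps are disjoint. So every cost is $p$-strongly convex, $4$-Lipschitz and $4$-smooth on $\mathcal W$. A client's loss is one quarter of its cost, shifted to vanish at $0$. Assumptions 6.1–6.3 then hold with $\beta=1$.

Call this population $P_0$. For $\mathbf v=(v_1,\dots,v_B)\in V^B$, define $P_{\mathbf v}$ by one change in each block $b$: for anchor $2b-1$, the bit $X_{v_b}$ has mean $p-\alpha$. Let $\mathcal S_0(\Omega)$ and $\mathcal S_{\mathbf v}(\Omega)$ be the sum, over all groups, of the expected cost of a client's best model under these two populations.

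**Lemma A.4.** *$\mathcal S_0(\Omega)\ge-2\sqrt2\rho B$ for every $\Omega\in\mathcal W^K$.*

*Proof.* Put $r=1/100$ and $\tau=2\cdot10^{-4}$. In an anchored or mobile cost, the terms after the first have total absolute value at most $\tau$.

Say that a model *covers* anchor $k$ if $\|u-\bar a_k\|^2\le r$, and is *near* block $b$ if $\operatorname{dist}(u,I_b)^2\le2r$. A model covers at most one anchor and is near at most one block. A model that covers the spare anchor is near no block.

Call a block *deficient* if one of its anchors is uncovered. Otherwise call it *regular* if exactly two models are near it, and *crowded* if more are.

Consider a regular block with models $\omega=(u,w)$ and $\omega'=(u',w')$. Since $2r-\tau>r+\tau$, each of its anchored clients uses the model covering its anchor, and each of its mobile clients uses $\omega$ or $\omega'$.

The sum over $v$ has mean zero, and $1-\|\omega\|^2\le2(1-\|\omega\|)$. So the anchored group that uses $\omega$ has expected cost at least
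$$-\rho\|u\|-2p(1-\|\omega\|),$$
and likewise for $\omega'$. For the mobile group,
$$\gamma\,\mathbb E\min\{\sigma w_i,\sigma w_i'\}=-\frac{\gamma\|w-w'\|_1}{2D}\ge-\rho(\|w\|+\|w'\|),$$
and its other terms are at least $-2p(1-\|\omega\|)-2p(1-\|\omega'\|)$. In the sum over the three groups, the terms that involve $\omega$ are therefore at least
$$-\rho(\|u\|+\|w\|)-4p(1-\|\omega\|)\ge-\sqrt2\rho\|\omega\|-\rho(1-\|\omega\|)\ge-\sqrt2\rho .$$
Thus a regular block contributes at least $-2\sqrt2\rho$.

Let $q$ be the number of deficient blocks, plus one if there is an uncovered spare anchor. Each of these contributes at least $r-3\tau$. Since there are only $K$ models, at most $2q$ blocks are crowded, and each of them contributes at least $-3\tau$. A covered spare anchor contributes at least $0$. Everything outside the regular blocks therefore contributes at least $q(r-9\tau)\ge0$. ∎

Let $H=H(\Omega,\mathbf v)$ be the number of blocks $b$ for which some model of $\Omega$ lies in cap $(2b-1,v_b)$.

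**Lemma A.5.** *Under $P_{\mathbf v}$, $\ \Delta(\Omega)\ge4\epsilon\,(1-H/B)$.*

*Proof.* Couple $P_0$ and $P_{\mathbf v}$ so that a client of anchor $2b-1$ differs only in the bit $X_{v_b}$, and does so with probability $\alpha$. This lowers the cost of its best model by at most $\psi_0$. It has no effect unless a model lies in cap $(2b-1,v_b)$. By Lemma A.4,
$$\mathcal S_{\mathbf v}(\Omega)\ge-2\sqrt2\rho B-\alpha\psi_0H .$$

For comparison, give block $b$ the models $(a_{2b-1},v_b)/\sqrt2$ and $(a_{2b},-v_b)/\sqrt2$, and give the spare anchor the model $(\bar a_K,0)$. The two anchored groups of block $b$ then cost at most $-\rho/\sqrt2-\alpha\psi_0$ and $-\rho/\sqrt2$. Its mobile group costs at most $-\gamma/\sqrt{2D}=-\sqrt2\rho$. So
$$\min\mathcal S_{\mathbf v}\le-2\sqrt2\rho B-\alpha\psi_0B .$$
Subtract, divide by $4(K+B)\le16B$, and use $\alpha\psi_0=64\epsilon$. ∎

*Proof of Theorem 6.8.* Draw $\mathbf v$ uniformly. We may reveal to the algorithm each sampled client's group and all its random variables. Let $\mathbb P$ be the joint law of $\mathbf v$, the sample and the output. Let $\mathbb Q$ be the same law when the sample comes from $P_0$. Then
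$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le m\,\mathrm{KL}\big(\mathrm{Bernoulli}(p-\alpha)\,\|\,\mathrm{Bernoulli}(p)\big)\le\frac{2m\alpha^2}p .$$

Under $\mathbb Q$ the output is independent of $\mathbf v$. Let $h_b$ be the number of caps of anchor $2b-1$ that contain an output model. The caps are disjoint, so $\sum_bh_b\le K$. Hence
$$\mathbb E_{\mathbb Q}M^H\le\mathbb E_{\mathbb Q}\prod_b(1+h_b)\le e^K .$$
The Donsker–Varadhan inequality $\mathbb E_{\mathbb P}Y\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}e^Y$, with $Y=H\ln M$, gives
$$\mathbb E_{\mathbb P}H\le\frac{2m\alpha^2/p+K}{\ln M}.$$

Suppose $m\le Bp\ln M/(8\alpha^2)$. Since $K\le3B$ and $\ln M\ge12$, we get $\mathbb E_{\mathbb P}H\le B/2$. By Lemma A.5, some $P_{\mathbf v}$ then has $\mathbb E\Delta\ge2\epsilon$, a contradiction. Therefore
$$m>\frac{Bp\ln M}{8\alpha^2}\ge\frac{cK\sqrt D}{\epsilon^2},$$
and $\sqrt D$ is at least a constant times $\Gamma$. ∎

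### A.4 Proof of Theorem 6.9

Use $P_{\mathbf v}$ with $\mathbf v$ uniform. The loss and gradient at a model depend on a client's bit $X_v$ only if the model lies in the corresponding cap.

Reveal everything about the clients except the bits of the odd anchors. When the algorithm evaluates a model in cap $(2b-1,v)$, say that it *tests* $v$ in block $b$. At that moment, reveal the bit $X_v$ of every client of that anchor, and reveal whether $v=v_b$. Count the $K$ output models as evaluations too. There are at most $N+K$ tests, and $H$ is at most the number of $v_b$ discovered.

Given everything revealed so far, an undiscovered $v_b$ is uniform among the untested elements of $V$. So it is discovered within the first $M/4$ tests of its block with probability at most $1/4$. At most $4(N+K)/M$ blocks receive more than $M/4$ tests. Hence
$$\mathbb EH\le B/4+4(N+K)/M .$$
By Lemma A.5, the guarantee of the algorithm forces $\mathbb EH>B/2$. Since $M\ge e^{12}$, it follows that
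$$N>BM/16-K\ge K(M/48-1)\ge K\sqrt M\ge Ke^{c\Gamma^2}.\qquad∎$$

### A.5 Proof of Theorem 6.11

Let $\delta=1/\sqrt d$ if $\sqrt d\le1/(\epsilon+\mu)$, which we call the *net case*. Otherwise let $\delta=\epsilon$. Put $J=\max\{1,\lfloor\log_{10}(1/\delta)\rfloor\}$ and
$$\delta_j=10^{-j},\qquad\eta_j=\frac\epsilon{20J\delta_j}.$$
Then $\delta_J\ge\epsilon$ and $\delta/10\le\delta_J\le10\delta$. Also $\eta_{j+1}=10\eta_j$, and $\eta_j\le1/20$ for $j\le J$.

**Experts.** An expert $e$ proposes $K$ models in each round. Write $L_t(e)$ for the loss of its proposal, and $L(e)\in[-1,1]^T$ for its vector of losses.

- Level $0$ has one expert, which always proposes $(0,\dots,0)$.
- An expert of level $j\ge1$ is a set of at most $Kn_{\delta_j}$ pairs $(t,k)$. It starts with all models at $0$. For each of its pairs, after round $t$ it replaces its $k$-th model $x$ by $\Pi(x-\delta_j\nabla l_t(x))$.
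- In the net case, level $J$ instead consists of the constant experts in $A^K$, where $A$ is the $\epsilon$-net of Algorithm 1.

A level of the second kind has at most $(KT+1)^{Kn_{\delta_j}}$ experts. In all cases, the number $N_j$ of experts of level $j\in\{1,\dots,J\}$ satisfies
$$\delta_j\ln(N_j+1)\le CK\Gamma\ln^2(KT).\tag{2}$$

**Lemma A.6.** *There is an algorithm such that, for every $i\le J$ and all experts $e_0,\dots,e_i$ of levels $0,\dots,i$,*
$$\sum_t\mathbb EL_t(\Omega^{(t)})\le\sum_tL_t(e_i)+20\sum_{j=1}^i\eta_j\|L(e_j)-L(e_{j-1})\|_1+\sum_{j=1}^J\frac{\ln(N_j+1)}{\eta_j}.$$

*Proof.* Form the tree whose nodes at depth $j$ are the tuples $(e_0,\dots,e_j)$. Each round starts at the root. A leaf plays its last expert. A node at depth $j-1<J$ chooses randomly among $N_j+1$ options: play its own last expert, or pass the decision to one of its children.

At such a node, let $x_t(o)\in[-2,2]$ be the expected loss of option $o$ minus the loss of the node's last expert. Put $g_t(o)=x_t(o)+5\eta_jx_t(o)^2$. The node chooses $o$ with probability
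$$\pi_t(o)\propto\exp\Big(-\eta_j\sum_{t'<t}g_{t'}(o)\Big).$$
These weights depend only on earlier clients. Let $y_t=\langle\pi_t,x_t\rangle$, and set $y_t=0$ at a leaf.

The inequality $e^{-a}\le1-a+a^2$ for $|a|\le1$ gives the usual bound for exponential weights. For every option $o$,
$$\sum_t\langle\pi_t,g_t\rangle\le\sum_tg_t(o)+\eta_j\sum_t\langle\pi_t,g_t^2\rangle+\frac{\ln(N_j+1)}{\eta_j}.$$
Since $g_t^2\le4x_t^2$ and $y_t^2\le\langle\pi_t,x_t^2\rangle$, this implies
$$\sum_t(y_t+\eta_jy_t^2)\le\sum_tg_t(o)+\frac{\ln(N_j+1)}{\eta_j}.\tag{3}$$

For the option of playing the node's own expert, $g_t=0$. For the child $(e_0,\dots,e_j)$, we have $x_t=\ell_t+y_t'$, where $\ell_t=L_t(e_j)-L_t(e_{j-1})$ and $y_t'$ is the child's value of $y_t$. Using $\ell_t^2\le2|\ell_t|$ and $10\eta_j=\eta_{j+1}$, we get
$$g_t\le\ell_t+20\eta_j|\ell_t|+y_t'+\eta_{j+1}(y_t')^2 .$$

Apply (3) along the path from the root to $(e_0,\dots,e_i)$. If that last node is not a leaf, apply (3) there with the option of its own expert. The terms $\ell_t$ telescope to $L_t(e_i)$. At the root $y_t$ is the algorithm's expected loss, because $L_t(e_0)=0$. ∎

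*Proof of Theorem 6.11.* Fix $\Omega\in\mathcal W^K$, and let $L^*$ be the vector of losses $L_t^*=L_t(\Omega)$. Let $k_t$ be an index attaining the minimum in $L_t(\Omega)$.

Let $e_j$ be the expert of level $j$ that updates its model $k_t$ after round $t$ exactly when that model's loss exceeds $L_t^*+\delta_j$. By Lemma A.1 each model is updated at most $n_{\delta_j}$ times, so $e_j$ is a valid expert. In the net case, let $e_J$ instead be $\Omega$ rounded to the net. The hypothesis on $T$ gives $2Kn_{\delta_j}\le\delta_jT$. Hence, for $0\le j\le J$,
$$\sum_t\big(L_t(e_j)-L_t^*\big)_+\le2\delta_jT .$$
For $j=J$ this sum is also at most $20\epsilon T$, in both cases.

Put $U_j=\big(\sum_tL_t^*-\sum_tL_t(e_j)\big)_+$. From $|a|=2a_+-a$ we get
$$\|L(e_j)-L^*\|_1\le4\delta_jT+U_j .$$
Let $i$ be the first level with $U_i>0$, or $i=J$ if there is none. Then
$$\|L(e_j)-L(e_{j-1})\|_1\le44\delta_jT+U_j\qquad(1\le j\le i),$$
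where $U_j=0$ for $j<i$. Moreover
$$\sum_tL_t(e_i)+U_i\le\sum_tL_t^*+20\epsilon T .$$

Insert these bounds into Lemma A.6, and use $20\eta_i\le1$, $\ 20\eta_j\delta_j=\epsilon/J$ and (2):
$$\sum_t\mathbb EL_t(\Omega^{(t)})\le\sum_tL_t^*+20\epsilon T+44\epsilon T+\frac{CJ^2K\Gamma\ln^2(KT)}\epsilon .$$
Since $J\le C\ln(KT)$, the last term is at most $\epsilon T$ when the constant in the theorem is large enough. ∎
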